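# Optimal Error and Width for Decoding Link Prediction Heuristics from Bloom Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloom signatures compress each neighborhood of an $N$-node graph into $n$ bits using one hash function. Zhang, Yin, Wei, Li and Shrivastava proposed recovering any weighted common-neighbor score from two signatures with a ReLU network that has one hidden layer of width $N$. For neighborhoods of size $m$ and weights in $[0,1]$, their network has worst-case error of order $mN/n$.

We determine the best possible guarantee for $Cm\le n\le N$, where $C$ is an absolute constant. At small failure probability $\delta$, the optimal error of a network with $W\le m$ ReLU units is

$$\Theta\left(m\cdot\min\left\{1,\ \sqrt{\frac{\ln(1/\delta)}{W}\Big(1+\frac{N/n}{\ln(em/W)}\Big)}\right\}\right).$$

One hidden layer attains this error, and the lower bound holds at every depth. In particular, width $m$ gives error $O(\sqrt{(mN/n)\ln(1/\delta)})$, and no decoder of any size improves on width $m$ by more than a constant factor. We also determine, up to a constant factor, the minimax root-mean-square error for every individual weight function.

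## 1 Introduction

Many scores used in link prediction add up a weight $d(w)$ over the common neighbors $w$ of two nodes. Common Neighbors (CN), Adamic–Adar (AA) [2] and Resource Allocation (RA) [3] all have this form. Intersecting neighborhoods for every candidate link is expensive, so scalable models store a short sketch for each node and estimate the score from two sketches [1, 4, 10, 11].

The weights can enter at either of two stages. **Before hashing:** each neighbor is scaled or sampled according to its weight [10, 11, 12]. This is accurate, but the sketches must be rebuilt when the weights change. **After hashing:** the sketch records only the neighborhood, and the weights belong to the decoder. One sketch then serves all heuristics, including those learned later.

The Bloom signatures of Zhang et al. [1] are of the second kind. Their approximation theorem [1, Theorem 3.3] decodes any such score with a multilayer perceptron (MLP) that spends one hidden unit on each node of the graph. It leaves open how much of the error is forced by the signature and how large the network has to be.

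We answer both questions, keeping the same signatures and the same architecture:

- **A square-root improvement for every pair.** The error of the network in [1] is governed by the expected number of its false positives. An MLP of width $2n$ achieves the square root of that number (Theorem 3.2).
- **The optimal error for every heuristic.** We give a formula, correct up to a constant factor, for the minimax error of each weight function. Width $2n$ attains it (Theorem 3.3).
- **The optimal trade-off between error and width.** Our main result gives matching upper and lower bounds in the graph size, signature length, degree, number of units and failure probability (Theorem 3.4). The width needed for the best worst-case error is set by the degree, not by the size of the graph.

Our lower bounds also show that the bound intended in [1, Theorem 3.3] cannot hold in general. Sec. 3.1 locates the gap in its proof.

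## 2 Preliminaries and Related Work

**Notations.** Let $\mathcal V=[N]$, and let $\mathcal H:\mathcal V\to[n]$ be a uniformly random function. (Zhang et al. ask only for pairwise independence, but their proofs use full independence.) We call $\mathcal H^{-1}(j)$ *bucket $j$*, and $\lambda=N/n$ is the mean bucket size. The *Bloom signature* $s_X\in\{0,1\}^n$ of $X\subseteq\mathcal V$ is the indicator vector of $\mathcal H(X)$. Put $x_X=|s_X|/n$ and $z_X=1-x_X$.

For $g\in\mathbb R^{\mathcal V}$, write $g(X)=\sum_{w\in X}g(w)$. Let $g_X$ be the restriction of $g$ to $X$ and $\|g\|$ its Euclidean norm. For a random variable $Z$, let $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. We set $\Lambda(x)=-\ln(1-x)$ and $L=\ln(1/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c$ denotes a positive absolute constant that may change between uses.

**Link prediction heuristics.** Let $A,B$ be the neighborhoods, of any order, of the target nodes $u,v$. The pair is *admissible* if $|A|,|B|\le m$. The score to be estimated is

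$$S=d(A\cap B)=\sum_{w\in A\cap B}d(w).\tag{1}$$

CN, AA and RA take $d(w)=1$, $1/\log\deg(w)$ and $1/\deg(w)$, respectively. Let $d_{\max}=\max_w|d(w)|$.

**Definition 2.1.** A *decoder* is a function $\hat S$ of $(s_A,s_B)$. It may be chosen using $\mathcal H$, $d$, the parameters and its own randomness, but not $A$ or $B$. It has *size $W$* if it is a feedforward network with at most $W$ hidden ReLU units and an affine output. Depth, real weights and skip connections are unrestricted. An *MLP of width $W$* is such a network with one hidden layer and no skip connections. We use two measures of error:

- $R(d)$ is the infimum, over all decoders, of the largest value of $\|\hat S-S\|_2$ over admissible pairs.
- $\mathcal E(W,\delta)$ is the infimum of those $E$ for which every $d\in[0,1]^{\mathcal V}$ has a decoder of size $W$ with $\Pr(|\hat S-S|>E)\le\delta$ for each admissible pair.

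**Unweighted overlaps.** Estimating $|X|$ by $n\Lambda(x_X)$ is the linear counting method of Whang et al. [5]. Estimators of $|A\cap B|$ from Bloom filters are analyzed in [1, 6, 7, 8], and Pagh et al. [9] prove space lower bounds for general summaries. These results concern $d\equiv1$, where the decoder does not need to know which node set a bit.

**Weighted sums from hashed features.** Daniely et al. [13] decode linear functions exactly from a Bloom filter with logarithmically many hash functions, using one ReLU for each nonzero weight. Shah and Meinshausen [14] represent linear functions without bias from $b$-bit minwise hashes. Their result, and the subtraction of mean collision noise in count sketches [15], are the closest precedents for our Lemma 3.1. We know of no earlier improvement of [1, Theorem 3.3] for these signatures, and of no matching lower bound.

**Size of ReLU networks.** Building a narrow network by sampling units is Maurey's method, as used by Barron [16]. Simulating a network by a communication protocol goes back to Nisan [17] for threshold gates. Vardi et al. [18] used this approach to prove linear size bounds for ReLU networks that compute disjointness. We combine it with an inequality of Hadar et al. [19] on estimating correlations.

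## 3 Optimal Decoding of Bloom Signatures

### 3.1 Where Membership Testing Loses Accuracy

The network of [1] outputs $\sum_w d(w)\,s_A[\mathcal H(w)]\,s_B[\mathcal H(w)]$. For fixed $\delta$, the error bound stated for it has order

$$d_{\max}(\Gamma+\sqrt\Gamma),\qquad \Gamma=|\mathcal V\setminus(A\cup B)|\,p_up_v+|A\setminus B|\,p_v+|B\setminus A|\,p_u,\tag{2}$$

where $p_u,p_v$ are the false positive rates of the two signatures. The paper prints $p_u=\rho^{|A|}$ with $\rho=1-1/n$. This makes (2) of order $d_{\max}N$ when $16m\le n\le N$, so we use the intended rate $p_u=1-\rho^{|A|}$.

The proof of (2) treats the two membership tests as independent, but they share one hash function. With $t=|A\cap B|$, a node outside $A\cup B$ passes both tests with probability

$$1-\rho^t+\rho^t(1-\rho^{|A|-t})(1-\rho^{|B|-t}).$$

For $16m\le n\le N$, this is of order

$$q:=\frac{|A\cap B|}{n}+\frac{|A||B|}{n^2}.$$

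So for $d\equiv1$ the network has expected error of order $Nq$, which is of order $m\lambda$ in the worst case. This error is large because every false positive contributes with the same sign.

### 3.2 Cancel False Positives on Average

Given $g\in\mathbb R^{\mathcal V}$, we center the bucket weights and rescale by the fraction of empty bits:

$$\gamma_j=g(\mathcal H^{-1}(j))-\frac{g(\mathcal V)}n,\qquad \hat g(X)=\frac{\langle\gamma,s_X\rangle}{1-x_X}.\tag{3}$$

Since $s_{A\cup B}=s_A\vee s_B$, inclusion–exclusion gives an estimator for the intersection.

**Lemma 3.1.** *If $n\ge4m$, then $\hat g(A)+\hat g(B)-\hat g(A\cup B)$ is unbiased for $g(A\cap B)$. Its variance is at most a constant times*

$$Q(g):=q\|g\|^2+\frac{|B|}n\|g_A\|^2+\frac{|A|}n\|g_B\|^2 .$$

To implement the division in (3) with one hidden layer, we expand it in a power series and sample the terms. This gives the next theorem. Both proofs are in Appx. A.1.

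**Theorem 3.2.** *Let $16m\le n\le N$. For every $d$ there is an MLP of width $2n$ such that every admissible pair satisfies*

$$\|\hat S-S\|_2\lesssim d_{\max}\sqrt{Nq}.$$

### 3.3 Recover Each Heuristic at Its Optimal Rate

Some weight functions are much easier than the worst case. The constant part of $d$ only requires counting bits, and very small deviations from it are cheaper to ignore than to estimate. The next theorem shows that these are the only savings available. Write $\|g\|_{[k]}$ for the Euclidean norm of the $\min\{k,N\}$ entries of $g$ that are largest in absolute value.

**Theorem 3.3.** *Let $16m\le n\le N$. For every $d\in\mathbb R^{\mathcal V}$, with mean $\mu=d(\mathcal V)/N$,*

$$R(d)\asymp\frac{m|\mu|}{\sqrt n}+\sqrt{\frac mn}\,\|d-\mu\mathbf 1\|_{[mn]}.$$

*An MLP of width $2n$ attains the upper bound.*

For CN this is the linear counting rate $m/\sqrt n$. The upper bound is proved in Appx. A.1 and the lower bound in Appx. A.2.

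### 3.4 Trade Width for Error

We now state the main result.

**Theorem 3.4.** *There is an absolute constant $\delta_0>0$ with the following property. Let $6000m\le n\le N$, $W\ge1$ and $0<\delta\le\delta_0$, and put $\bar W=\min\{W,m\}$. Then*

$$\mathcal E(W,\delta)\asymp m\cdot\min\left\{1,\ \sqrt{\frac{L}{\bar W}\Big(1+\frac{\lambda}{\ln(em/\bar W)}\Big)}\right\}.\tag{4}$$

*An MLP of width $\bar W$ attains the upper bound. The lower bound already holds when $d$ is the indicator of $\lfloor N/2\rfloor$ nodes. For $W\ge m$ it holds for arbitrary decoders.*

Thus the optimal error is of order $\min\{m,\sqrt{m\lambda L}\}$, and width $m$ attains it. When $\lambda L=o(m)$, no network with $o(m)$ units attains it, whatever its depth.

The construction in Appx. A.3 differs from (3). A narrow network cannot make use of all the buckets, so it compares buckets of typical weight with buckets of unusually large weight. The narrower the network, the more extreme the buckets it can afford to select. This is the source of the logarithm in (4). The construction estimates $d(A)$, $d(B)$ and $d(A\cup B)$ separately, so the upper bound also covers heuristics based on unions and differences.

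The lower bound is in Appx. A.4. It hides the score in a weak correlation between $A$ and $B$, which hashing weakens further. A network with $W$ units that recovered the score would detect this correlation with $O(W+L)$ bits of communication.

**Other hashing-based methods.** DotHash [10], its message-passing version [11] and weighted sampling [12] have errors that do not grow with $N$, but they need $d$ when the sketch is built. The decoder of [13] does not need $d$ at that stage, but it uses several hash functions and has width $N$ for dense weights. Theorem 3.4 shows that growth with $N$ is unavoidable for a Bloom signature.

## 4 Evaluation of the Bounds

Our comparison is analytical, and we report no experiments. Table 1 lists the worst-case guarantees. Its last column uses the signature length $n=m^{3/2}$, which is the scaling used in the analysis of intersection sizes in [1].

**Table 1.** Orders of magnitude for $d\in[0,1]^{\mathcal V}$, fixed $\delta$ and $6000m\le n\le N\le mn$.

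| Decoder | Units | Worst-case error | At $n=m^{3/2}$, $N=m^2$ |
|---|---|---|---|
| Output zero | $0$ | $m$ | $m$ |
| Network of [1], intended bound (2) | $N$ | $Nm^2/n^2+m\sqrt N/n$ | $m$ |
| Network of [1], actual expected error | $N$ | $mN/n$ | $m^{3/2}$ |
| Theorem 3.4, upper bound | $m$ | $\sqrt{mN/n}$ | $m^{3/4}$ |
| Theorem 3.4, lower bound | any | $\sqrt{mN/n}$ | $m^{3/4}$ |

In this range, our error is smaller than even the intended bound (2) when $n\ll mN^{1/3}$. When $n\gg mN^{1/3}$, the intended bound lies below our lower bound, so no decoder achieves it. For example, at $n=m^4$ and $N=m^5$, the bound (2) tends to zero, while every decoder has worst-case error $\Omega(m)$.

## 5 Conclusion

We have determined, up to constant factors, how accurately weighted overlap heuristics can be decoded from Bloom signatures and how many ReLU units this takes. Compared with membership testing, the worst-case error falls to its square root and the width falls from the number of nodes to the maximum degree. Any further asymptotic gain in accuracy requires a different signature.

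## A Deferred Proofs

Besides standard concentration inequalities, we use four facts.

**(F1) NOR units.** For $T\subseteq[n]$, let $\mathrm{NOR}_T(s)=\mathrm{ReLU}(1-\sum_{j\in T}s[j])$. For $s=s_{A\cup B}$ this is still one unit on the input $(s_A,s_B)$, because $s[j]$ may be replaced by $s_A[j]+s_B[j]$. We have $\mathrm{NOR}_T\,\mathrm{NOR}_{T'}=\mathrm{NOR}_{T\cup T'}$. Hence $\prod_{l=1}^k(1-\mathrm{NOR}_{T_l})$, the indicator that $k$ given sets all meet the support of $s$, is an affine combination of fewer than $2^k$ NOR units.

**(F2) Negative association [21, 22].** A uniformly random permutation of a fixed vector is negatively associated. The property is preserved by independent unions and by increasing functions of disjoint groups of variables. Sums of negatively associated indicators obey the Chernoff–Bernstein bounds of the independent case.

**(F3) Binomial tails (see [23]).** For integers $K\ge1$ and reals $L\ge1$,
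$$\Pr\big(\mathrm{Bin}(K,\tfrac12)\ge K/2+c\min\{K,\sqrt{KL}\}\big)\ge ce^{-L/2}.$$

**(F4) Correlation and communication [19, Eq. (10)].** Suppose Alice and Bob hold the two halves of i.i.d. pairs of unbiased bits with correlation $\varrho$. Let $P_\varrho^\Pi$ be the law of the transcript of a fixed protocol that exchanges at most $k$ bits. Then $\mathrm{KL}(P^\Pi_\varrho\,\|\,P^\Pi_0)\le\varrho^2k$.

### A.1 Error Bounds for the Centered Estimator

**Proof of Lemma 3.1.** By (3), $\hat g(X)=\sum_wg(w)\eta_X(w)$, where

$$\eta_X(w)=1-\frac{1-s_X[\mathcal H(w)]}{z_X}.$$

This equals $1$ for $w\in X$. With $U=A\cup B$, the error of the estimator is therefore

$$\sum_{w\in B\setminus A}g(w)\eta_A(w)+\sum_{w\in A\setminus B}g(w)\eta_B(w)+\sum_{w\notin U}g(w)(\eta_A+\eta_B-\eta_U)(w).$$

Given $\mathcal H|_A$, the variables $\eta_A(w)$ in the first sum are independent and centered, with variance $x_A/z_A\le2|A|/n$. So the first sum has mean zero and second moment at most $2|A|\|g_B\|^2/n$. The second sum is symmetric.

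Given $\mathcal H|_U$, the terms of the third sum are independent and centered. For $X,Y\subseteq U$ and $w\notin U$, the conditional expectation of $\eta_X(w)\eta_Y(w)$ is $z_{X\cup Y}/(z_Xz_Y)-1$. Put $y=\langle s_A,s_B\rangle/n$, so that $z_U-z_Az_B=y-x_Ax_B$. The conditional variance of $(\eta_A+\eta_B-\eta_U)(w)$ is then

$$1-\frac1{z_A}-\frac1{z_B}+\frac1{z_U}+\frac{2(y-x_Ax_B)}{z_Az_B}=\frac{x_Ax_B+(2-1/z_U)(y-x_Ax_B)}{z_Az_B}.$$

Since $z_A,z_B,z_U\in[\frac12,1]$, this is at most $4(x_Ax_B+y)$. Finally $x_Ax_B\le q$, and $\mathbb Ey\le q$ by a union bound. So the third sum has second moment at most $8q\|g\|^2$. ∎

**Lemma A.1.** *Let $n\ge16m$, $\mu\in\mathbb R$ and $g\in\mathbb R^{\mathcal V}$. There is an MLP of width $2n$ such that every admissible pair satisfies*

$$\mathbb E\big(\hat S-\mu|A\cap B|-g(A\cap B)\big)^2\lesssim\mu^2m^2/n+Q(g).$$

**Proof.** Let $|X|\le2m$. Rehashing one node of $X$ changes $|s_X|$ by at most one, and does so with probability at most $2|X|/n$. The Efron–Stein inequality gives $\operatorname{Var}|s_X|\le|X|^2/n$. The function $\Lambda$ is 2-Lipschitz on $[0,\frac12]$, and $n\Lambda(\mathbb Ex_X)=|X|\,n\Lambda(1/n)$ is within $|X|/(n-1)$ of $|X|$. Hence

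$$\big\|n\Lambda(x_X)-|X|\big\|_2\le3|X|/\sqrt n.$$

Define

$$F(X)=\hat g(X)+\mu n\Lambda(x_X)=\sum_{k\ge0}x_X^k\langle\gamma^{(k)},s_X\rangle,\qquad\gamma^{(k)}=\gamma+\frac{\mu}{k+1}\mathbf 1 .$$

By the last bound and Lemma 3.1, $F(A)+F(B)-F(A\cup B)$ has the required accuracy. It remains to approximate it by an MLP.

Its term of order $k$ is the mean of $n\gamma^{(k)}_{j_0}\kappa$ over independent uniform indices $j_0,\dots,j_k\in[n]$, where

$$\kappa=\prod_{l=0}^ks_A[j_l]+\prod_{l=0}^ks_B[j_l]-\prod_{l=0}^ks_{A\cup B}[j_l]\in\{-1,0,1\}.$$

The term $k=0$ equals $\sum_j\gamma^{(0)}_j\mathrm{ReLU}(s_A[j]+s_B[j]-1)$, and we compute it exactly with $n$ units. For $k\ge1$ we average $K_k=\lfloor n4^{-k-1}\rfloor$ independent samples, and we omit the term if $K_k=0$. The first two products in $\kappa$ take one unit each, so by (F1) a sample takes at most $2^{k+2}$ units. The total width is at most $n+n\sum_{k\ge1}2^{-k}=2n$.

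Suppose $k\ge1$ and $\kappa\ne0$. Then all the indices lie in $\mathcal H(A\cup B)$. Moreover, either $j_0\in\mathcal H(A)$ and a later index lies in $\mathcal H(B)$, or the same holds with $A$ and $B$ exchanged. Since $x_{A\cup B}\le1/8$, the second moment of one sample, given $\mathcal H$, is at most

$$v_k=nk\,8^{1-k}\Big(\frac{|B|}n\sum_js_A[j](\gamma_j^{(k)})^2+\frac{|A|}n\sum_js_B[j](\gamma_j^{(k)})^2\Big).$$

Whether the term is sampled or omitted, its conditional mean squared error is at most $v_k/\max\{1,K_k\}\le2\cdot4^{k+1}v_k/n$.

Split $\gamma_j=\sum_wg(w)(\mathbb 1[\mathcal H(w)=j]-1/n)$ into the parts with $w\in A$ and $w\notin A$. The first part, as a vector in $j$, has expected squared norm at most $\|g_A\|^2$. The second is independent of $s_A$, and each of its coordinates has second moment at most $\|g\|^2/n$. Thus

$$\mathbb E\sum_js_A[j](\gamma_j^{(k)})^2\le3\big(\|g_A\|^2+|A|\|g\|^2/n+\mu^2|A|\big),$$

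and likewise for $B$. The root-mean-square error at order $k$ is therefore at most a constant times $\sqrt{k2^{-k}(Q(g)+\mu^2m^2/n)}$. Summing over $k$ completes the proof. ∎

**Proof of Theorem 3.2.** Take $\mu=0$ and $g=d$ in Lemma A.1. Since $|A||B|/n\le nq\le Nq$, we have $Q(d)\le3d_{\max}^2Nq$. ∎

**Proof of the upper bound in Theorem 3.3.** Write $d=\mu\mathbf 1+g+h$, where $g$ keeps the $\min\{mn,N\}$ entries of $d-\mu\mathbf 1$ that are largest in absolute value. Every entry of $h$ has absolute value at most $\|g\|/\sqrt{mn}$, so $|h(A\cap B)|\le\sqrt{m/n}\,\|g\|$. Now apply Lemma A.1, noting that $Q(g)\le4m\|g\|^2/n$. ∎

### A.2 Lower Bounds for Arbitrary Decoders

A guarantee for every admissible pair also holds for a random admissible pair that is independent of $\mathcal H$ and of the decoder. All our lower bounds use such random pairs.

**Lemma A.2.** *Let $16m\le n\le N$.*

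1. *$R(\mathbf 1)\gtrsim m/\sqrt n$.*
2. *If $\sigma(\mathcal V)=0$, then $R(\sigma)^2\gtrsim(m/N)\|\sigma\|^2$.*
3. *Let $d$ be the indicator of $\lfloor N/2\rfloor$ nodes and let $\delta\le\delta_0$. For every decoder, some admissible pair has $|\hat S-S|\ge c\min\{m,\sqrt{mL}\}$ with probability greater than $\delta$.*

**Proof.** Fix $V_0\subseteq\mathcal V$ of size $N_0\ge2m$. Inside each bucket, pair up the nodes of $V_0$ uniformly at random, leaving at most one unpaired. The law of the resulting matching $\mathcal M$ is invariant under permutations of $V_0$. A bucket with $k\ge2$ such nodes gives at least $k/3$ pairs, so

$$\mathbb E|\mathcal M|\ge\frac{N_0}3\big(1-(1-1/n)^{N_0-1}\big)\gtrsim N_0\min\{1,N_0/n\}.$$

Let $A$ be an independent uniform $m$-subset of $V_0$. Say that $A$ *splits* a pair if it contains exactly one of its two nodes. A given pair is split with probability at least $m/N_0$.

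Condition on $\mathcal H$, $\mathcal M$, the decoder, the set of split pairs, and the part of $A$ outside those pairs. Then $s_A$ is fixed, while an independent fair coin decides which node of each split pair belongs to $A$.

(1) Take $N_0=2m$. Let $B$ be an independent uniform $m$-subset of $V_0$, and condition on it as well. Each pair split by both sets adds $1/4$ to the conditional variance of $|A\cap B|$, while $\hat S$ is fixed. Hence $R(\mathbf 1)^2\ge\mathbb E|\mathcal M|/16\gtrsim m^2/n$.

(2) Take $V_0=\mathcal V$ and $B=A$. A split pair $\{w,w'\}$ adds $(\sigma(w)-\sigma(w'))^2/4$ to the conditional variance of $S$. Over a uniform pair, this has mean $\|\sigma\|^2/(2(N-1))$. Multiplying by $\mathbb E|\mathcal M|\gtrsim N$ and by the splitting probability gives the claim.

(3) Again take $V_0=\mathcal V$ and $B=A$. Let $K$ count the split pairs whose two weights differ. Then $K\le m$ and $\mathbb EK\gtrsim m$, so $K\ge cm$ with probability at least $c$. Conditionally, $\hat S$ is fixed and $S$ is a constant plus $\mathrm{Bin}(K,\frac12)$. By (F3) and the symmetry of this law, the stated error occurs with probability at least $c\sqrt\delta$. This exceeds $\delta$ if $\delta_0$ is small enough. ∎

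**Proof of the lower bound in Theorem 3.3.** Decoders can be added and scaled, so $R$ is a seminorm. It is also invariant under permutations of $\mathcal V$. Averaging $d$ over all permutations gives $|\mu|R(\mathbf 1)\le R(d)$. With Lemma A.2(1), this yields the first term of the bound. It also gives $R(\sigma)\le2R(d)$ for $\sigma=d-\mu\mathbf 1$.

It remains to show that any decoder for $\sigma\neq0$, with worst-case root-mean-square error $R$, has $R\gtrsim\sqrt{m/n}\,\|\sigma\|_{[mn]}$. We use a change of measure in the manner of Brown and Low [20].

*Two distributions.* After replacing $\sigma$ by $-\sigma$ if necessary, there is a set $P$ of at most $mn$ nodes on which $\sigma>0$ and $\|\sigma_P\|^2\ge\frac12\|\sigma\|_{[mn]}^2$. Put $\zeta=\sqrt{m/n}\,\sigma_P/\|\sigma_P\|$, extended by zero outside $P$. By Cauchy–Schwarz, $\theta:=\zeta(\mathcal V)/m\le1$.

Let $\pi_0$ be the uniform distribution on $\mathcal V$, and set

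$$\nu=\zeta/\zeta(\mathcal V),\qquad \pi_1=(1-\theta)\pi_0+\theta\nu .$$

Under $\mathbb E_i$, let $A=B$ be the set of nodes seen in $m$ independent draws from $\pi_i$.

Under $\mathbb E_0$, the set $A$ is uniform given its size, so $\mathbb E_0S^2\le(m/N)\|\sigma\|^2$. By Lemma A.2(2),

$$\mathbb E_0\hat S^2\le2R^2+2\mathbb E_0S^2\lesssim R^2.\tag{5}$$

Under $\mathbb E_1$, a node $w$ lies in $A$ with probability $1-(1-\pi_1(w))^m$. Outside $P$ this equals $1-(1-(1-\theta)/N)^m$. On $P$ it exceeds that value by at least $\zeta(w)(1-\pi_1(w))^{m-1}$. This is at least $\zeta(w)/2$, because $m\pi_1(w)\le m/N+\sqrt{m/n}\le\frac12$. Since $\sigma(\mathcal V)=0$,

$$\mathbb E_1S\ge\tfrac12\langle\sigma,\zeta\rangle=\tfrac12\sqrt{m/n}\,\|\sigma_P\|.\tag{6}$$

*Hashing makes the distributions close.* Let $N_j$ be the size of bucket $j$. Let $\chi^2$ be the chi-square divergence of the image of $\nu$ under $\mathcal H$ from the image of $\pi_0$. Then

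$$1+\chi^2=N\sum_{w,w'}\nu(w)\nu(w')\frac{\mathbb 1[\mathcal H(w)=\mathcal H(w')]}{N_{\mathcal H(w)}}.$$

We have

$$\mathbb E\frac1{2+\mathrm{Bin}(N-2,1/n)}\le\mathbb E\frac1{1+\mathrm{Bin}(N-1,1/n)}\le\frac nN .$$

So in expectation the diagonal terms contribute at most $n\|\nu\|^2$, and the other terms contribute at most $1$. Hence $\mathbb E[m\theta^2\chi^2]\le mn\theta^2\|\nu\|^2=(n/m)\|\zeta\|^2=1$.

By Markov's inequality and (5), we can fix $\mathcal H$ and the decoder's randomness so that all three of the following hold:

$$m\theta^2\chi^2\le4,\qquad\mathbb E_0\hat S^2\lesssim R^2,\qquad\mathbb E_1(\hat S-S)^2\le4R^2 .$$

This does not change (6). Now $\hat S$ is a function of the buckets of the $m$ draws. The likelihood ratio of this bucket sequence has second moment $(1+\theta^2\chi^2)^m\le e^4$ under $\mathbb E_0$. Cauchy–Schwarz gives $|\mathbb E_1\hat S|\lesssim R$, and so $\mathbb E_1S\lesssim R$. Comparing with (6) finishes the proof. ∎

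### A.3 Construction of Narrow Networks

We first show that one hidden layer can evaluate an analytic function of two small linear forms.

**Lemma A.3.** *Let $f$ be holomorphic on the open unit bidisc in $\mathbb C^2$, real at real points, and bounded in modulus by $M$. Let $\phi_1,\phi_2\in\mathbb R^n_{\ge0}$ and $2\le p\le W$. There is a random affine combination $G$ of at most $W$ NOR units such that*

$$\big\|G(s)-f(\langle\phi_1,s\rangle,\langle\phi_2,s\rangle)\big\|_p\lesssim M\sqrt{p/W}$$

*for every $s\in\{0,1\}^n$ with $\langle\phi_1,s\rangle,\langle\phi_2,s\rangle\le1/256$.*

**Proof.** Let the random set $T_i$ contain each $j$ independently with probability $1-e^{-\phi_i[j]}$. It meets the support of $s$ with probability $\xi_i=1-e^{-\langle\phi_i,s\rangle}\le1/256$. Thus $\langle\phi_i,s\rangle=\Lambda(\xi_i)$. On the complex disc $|\xi|\le\frac12$ we have $|\Lambda(\xi)|\le\ln2<1$. By Cauchy's estimates,

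$$f(\Lambda(\xi_1),\Lambda(\xi_2))=\sum_{a,b\ge0}f_{ab}\,\xi_1^a\xi_2^b,\qquad f_{ab}\in\mathbb R,\quad|f_{ab}|\le M2^{a+b}.$$

For $k=a+b\ge1$, the monomial $\xi_1^a\xi_2^b$ is the probability that $a$ independent copies of $T_1$ and $b$ independent copies of $T_2$ all meet the support of $s$. By (F1), one trial of this event takes at most $2^k$ units. There are $k+1\le2^k$ monomials of degree $k$.

Let $D\ge0$ be the largest integer with $32^D\le\sqrt{W/p}$. Keep the constant term and discard all degrees above $D$. Estimate each monomial of degree $1\le k\le D$ by the average of $K_k=\lfloor W8^{-k}\rfloor\ge W8^{-k}/2$ trials. This uses at most $\sum_{k\ge1}4^k\,W8^{-k}=W$ units.

By Bernstein's inequality, each average has error of $p$-norm at most a constant times $\sqrt{256^{-k}p/K_k}+p/K_k$. The total error is therefore at most a constant times

$$M\sum_{k=1}^D4^k\Big(\sqrt{32^{-k}p/W}+8^kp/W\Big)+M\sum_{k>D}64^{-k}\lesssim M\sqrt{p/W}.\qquad∎$$

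**Proof of the upper bound in Theorem 3.4.** We may assume $W\le m$ and, by the choice of $\delta_0$, $L\ge5$. Set

$$\beta=\ln(em/W),\qquad\varepsilon^2=\frac LW\Big(1+\frac\lambda\beta\Big),\qquad p=L+4 .$$

Let $\varepsilon_0$ be a small absolute constant. If $\varepsilon>\varepsilon_0$, the output $0$ suffices. Otherwise

$$L\le\varepsilon_0^2W,\qquad L\lambda\le\varepsilon_0^2W\beta .\tag{7}$$

Since $W\beta\le m$, we also have $\lambda\le m$ and $N\le n^2$. No hidden constant below depends on $\varepsilon_0$.

*Step 1: reduction to counting.* It suffices to estimate $d(X)$ for each $X\in\{A,B,A\cup B\}$. Form a set $U_0$ by including each node $w$ with probability $d(w)$, independently of the other nodes and of $\mathcal H$. By Hoeffding's inequality,

$$\big||X\cap U_0|-d(X)\big|\le\sqrt{mp}\lesssim\varepsilon m$$

except with probability $2e^{-p}$. Fix $U_0$. If $|U_0|<N/2$, write $|X\cap U_0|=|X\cap\mathcal V|-|X\cap(\mathcal V\setminus U_0)|$.

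We are left with at most six tasks of the following form. Given a fixed set $U$ of size $N_1\in[N/2,N]$, estimate $y=|X\cap U|$ from $s_X$, where $|X|\le2m$. We solve each task with $\lfloor W/6\rfloor$ NOR units, error $O(\varepsilon m)$ and failure probability at most $6e^{-p}$. The total failure probability is then at most $42e^{-p}\le\delta$.

*Step 2: two matched families of buckets.* The *load* of a bucket is the number of nodes of $U$ in it. Put $\lambda_1=N_1/n\ge\frac12$ and

$$\ell=\lceil\sqrt{\lambda_1}\rceil,\qquad\Delta=\Big\lceil\tfrac12\min\{\lambda_1,\sqrt{\lambda_1\beta}\}\Big\rceil,\qquad I=\{\lceil\lambda_1\rceil+i:0\le i<\ell\}.$$

Every $k\in I\cup(I+\Delta)$ satisfies $\lambda_1\le k\le\lambda_1+\ell+\Delta\le5\lambda_1$ and $(k-\lambda_1)^2/(2\lambda_1)\le15+\beta/4$. Using $k!\le e\sqrt k\,(k/e)^k$, we get

$$n\Pr(\mathrm{Poi}(\lambda_1)=k)\ge\frac{n}{e\sqrt k}\,e^{-(k-\lambda_1)^2/(2\lambda_1)}\ge\omega:=\frac{c\,n}{\ell}\sqrt{\frac Wm}.$$

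By (7) and $\ell\le2\sqrt\lambda$, we have $\omega\gtrsim\varepsilon_0^{-1}\sqrt L\cdot n/\sqrt{m\beta}$. The factor $n/\sqrt{m\beta}$ is at least $\sqrt{m/\beta}\ge\sqrt W\ge\sqrt L$, and it is also at least $\sqrt{n/\ln(en)}$. Hence $\omega\gtrsim\varepsilon_0^{-1}(L+\ln n)$.

The loads are distributed as independent $\mathrm{Poi}(\lambda_1)$ variables conditioned to sum to $N_1$, an event of probability at least $1/(e\sqrt N)$. By Chernoff's bound, the probability that some load in $I\cup(I+\Delta)$ occurs in fewer than $\omega/2$ buckets is at most $2e\ell\sqrt N\,e^{-\omega/8}$. This is at most $e^{-p}$ when $\varepsilon_0$ is small. In that event, output zero.

Otherwise, let $J_-$ consist of $\lceil\omega/2\rceil$ buckets of each load in $I$. Let $J_+$ consist of the same number of buckets of each load in $I+\Delta$. Make these choices using the loads only. The two families may overlap. Each has size

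$$r=\ell\lceil\omega/2\rceil\gtrsim n\sqrt{W/m}\ge nW/m .$$

*Step 3: the two occupancy rates determine $y$.* Condition on the loads. Let $x_\pm=r^{-1}\sum_{j\in J_\pm}s_X[j]$, with conditional means $\bar x_\pm$. A bucket of load $k$ contains no node of $X$ with probability

$$h_k=(1-1/n)^{|X\setminus U|}\prod_{i=0}^{k-1}\Big(1-\frac y{N_1-i}\Big).$$

Put $y'=y/(1-5/n)\le y+1$. All selected loads are at most $5N_1/n$, so for $k\in I$,

$$(1-y'/N_1)^\Delta\le h_{k+\Delta}/h_k\le(1-y/N_1)^\Delta .$$

The same bounds hold for $(1-\bar x_+)/(1-\bar x_-)=\sum_{k\in I}h_{k+\Delta}\big/\sum_{k\in I}h_k$. Therefore

$$y\le\Psi(\bar x_-,\bar x_+)\le y+1,\qquad\text{where}\quad\Psi(t_1,t_2)=N_1\Big(1-e^{(\Lambda(t_1)-\Lambda(t_2))/\Delta}\Big).\tag{8}$$

We have $\Psi(0,0)=0$. On the complex bidisc $|t_1|,|t_2|\le\frac12$, both partial derivatives of $\Psi$ have modulus at most $8N_1/\Delta$.

*Step 4: concentration.* Given the loads, the nodes of $X\cap U$ occupy a uniform $y$-subset of $N_1$ slots, where a bucket of load $k$ has $k$ slots. The nodes of $X\setminus U$ choose their buckets independently. By (F2), the bits of $s_X$ are negatively associated.

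A union bound gives $\bar x_\pm\le5|X|/n\le10m/n$. So, except with probability $4e^{-p}$,

$$|x_\pm-\bar x_\pm|\lesssim\sqrt{\frac{mp}{nr}}+\frac pr\lesssim\frac mn\sqrt{\frac pW}.$$

For small $\varepsilon_0$, (7) then gives $x_\pm\le11m/n$. By (8) and the derivative bound,

$$|\Psi(x_-,x_+)-y|\lesssim1+\frac{\lambda_1}\Delta\,m\sqrt{p/W}.\tag{9}$$

*Step 5: the network.* Let $\alpha=11\cdot256\,m/n\le\frac12$. Apply Lemma A.3, conditionally on $\mathcal H$, with $\lfloor W/6\rfloor\ge p$ units and

$$f(t_1,t_2)=\Psi(\alpha t_1,\alpha t_2),\qquad\phi_1=\frac{\mathbf 1_{J_-}}{r\alpha},\qquad\phi_2=\frac{\mathbf 1_{J_+}}{r\alpha}.$$

We may take $M=16\alpha N_1/\Delta\lesssim m\lambda_1/\Delta$. On the event of Step 4, both linear forms are at most $1/256$. By Markov's inequality for the $p$-th moment, except with probability $e^{-p}$ the network differs from $\Psi(x_-,x_+)$ by at most a constant times the right side of (9).

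Finally, $\lambda_1/\Delta\le2\max\{1,\sqrt{\lambda/\beta}\}$, so the right side of (9) is $O(\varepsilon m)$. ∎

### A.4 Lower Bound for Networks of Any Depth

**Lemma A.4.** *Let $a,b\in\{0,1\}^m$. Feed a network of size $W$ with an arbitrary function of $a$ and an arbitrary function of $b$, and fix a threshold. There is a deterministic protocol of $O(W+L)$ bits, between a party holding $a$ and a party holding $b$, that either aborts or correctly decides whether the output exceeds the threshold. For independent uniform $a,b$, it aborts with probability at most $\delta$.*

**Proof.** As in [17, 18], process the units in topological order. Once both parties know which earlier units are active, the next pre-activation is affine in the inputs. It thus has the form $\varphi(a)-\psi(b)$, and so does the output minus the threshold. Hence $W+1$ comparisons of the form "is $\varphi(a)>\psi(b)$?" suffice.

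Each comparison uses the folklore median protocol. The inputs consistent with the transcript so far form a rectangle. Let $t$ be a median of $\varphi$ under the uniform distribution on Alice's side of it. Alice says whether $\varphi(a)$ is below, equal to or above $t$. Bob says whether $\psi(b)<t$.

This three-bit round settles the comparison unless $\varphi(a)<t$ and $\psi(b)<t$, or $\varphi(a)>t$ and $\psi(b)\ge t$. Independent uniform inputs remain independent and uniform on the rectangle, so the round succeeds with conditional probability at least $\frac12$. If it fails, the parties repeat it on the new rectangle.

Abort after $k=\lceil8(W+L)\rceil$ rounds in total. The probability of aborting is at most $\Pr(\mathrm{Bin}(k,\frac12)\le W)\le e^{-k/8}\le\delta$. ∎

**Proof of the lower bound in Theorem 3.4.** Let $d$ be the indicator of $\lfloor N/2\rfloor$ nodes, let $\mu$ be its mean, and put $\sigma=d-\mu\mathbf 1$. Take $\delta_0\le e^{-5}$ and set

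$$\beta=\ln(em/\bar W),\qquad\tau^2=\min\{1,2\beta/\lambda\},\qquad\theta^2=\min\Big\{1,\frac{L}{4C_1\tau^2(\bar W+L)}\Big\},$$

where $C_1$ is the absolute constant in (11) below. Since $\tau^{-2}\asymp1+\lambda/\beta$, the right side of (4) is $O(\theta m)$. It therefore suffices to prove an error bound of $c\,\theta m$.

If $\theta^2m<2^{13}L$, then $\theta m\lesssim\min\{m,\sqrt{mL}\}$, and Lemma A.2(3) gives the result. So assume $\theta^2m\ge2^{13}L$. Suppose, for a contradiction, that a decoder of size $W$ has $\Pr(|\hat S-S|>\theta m/128)\le\delta$ for every admissible pair.

*Step 1: the score reveals a correlation.* Draw $w_1,\dots,w_m$ independently and uniformly from $\mathcal V$. Given these, draw independent pairs $(a_i,b_i)$ of unbiased bits. The correlation of the $i$-th pair is $\theta\sigma(w_i)$ under $P_\theta$ and zero under $P_0$. Put

$$A=\{w_i:a_i=1\},\qquad B=\{w_i:b_i=1\}.$$

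Then

$$P_\theta(w\in A\cap B)=1-2\Big(1-\frac1{2N}\Big)^m+\Big(1-\frac{3-\theta\sigma(w)}{4N}\Big)^m .$$

Nodes of weight one have $\sigma(w)\ge\frac12$, so

$$\mathbb E_\theta S-\mathbb E_0S\ge\Big\lfloor\frac N2\Big\rfloor\frac{m\theta}{8N}\Big(1-\frac3{4N}\Big)^{m-1}\ge\frac{\theta m}{32}.$$

Changing one triple $(w_i,a_i,b_i)$ changes $S$ by at most one. By McDiarmid's inequality, a deviation of $\theta m/128$ from the mean in a given direction has probability at most $e^{-\theta^2m/2^{13}}\le\delta$. Hence the test

$$\hat S>\mathbb E_0S+\theta m/64$$

is positive with probability at most $2\delta$ under $P_0$, and at least $1-2\delta$ under $P_\theta$.

*Step 2: hashing weakens the correlation.* Let $Z$ consist of $\mathcal H$, the decoder and the buckets $\mathcal H(w_1),\dots,\mathcal H(w_m)$. Its law is the same under $P_0$ and $P_\theta$. Given $Z$, the signature $s_A$ is a function of $a$, and $s_B$ is a function of $b$. The pairs $(a_i,b_i)$ remain independent pairs of unbiased bits. Under $P_\theta$ their correlations are $\theta r_i$, where $r_i$ is the average of $\sigma$ over the bucket of $w_i$.

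The size $K$ of that bucket has law $1+\mathrm{Bin}(N-1,1/n)$. Given $K$, the bucket is a uniform $K$-subset of $\mathcal V$. Hoeffding's inequality for sampling without replacement gives, for $0\le t\le1$,

$$\Pr(|r_i|>t)\le2\,\mathbb Ee^{-2Kt^2}\le2e^{-\lambda(1-e^{-2t^2})}\le2e^{-\lambda t^2/2}.$$

Call $i$ *heavy* if $|r_i|>\tau$. If $\tau=1$, no index is heavy. Otherwise $\lambda\tau^2/2=\beta$, and integrating the tail gives

$$\mathbb E\sum_{i\text{ heavy}}r_i^2\le2m\Big(\tau^2+\frac2\lambda\Big)e^{-\beta}\le2\tau^2\bar W.\tag{10}$$

*Step 3: a short protocol cannot detect the correlation.* For each value of $Z$, run the test of Step 1 by the protocol of Lemma A.4. If $W\ge m$, Alice instead sends $a$ and Bob announces the result, which works for any decoder. In both cases the transcript $\Pi$ has at most $k=O(\bar W+L)$ bits.

Fix $Z$. We apply the chain rule for divergence, first to the heavy pairs and then to $\Pi$. A pair with correlation $\theta r_i$ has divergence at most $\theta^2r_i^2$ from an independent pair.

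Now fix the heavy pairs. The remaining pairs can be generated from i.i.d. pairs with correlation $\theta\tau$ by letting Bob flip his $i$-th bit with probability $(1-r_i/\tau)/2$. The same flips preserve the law of independent uniform inputs. For each fixed pattern of flips, (F4) bounds the divergence between the two transcript laws by $\theta^2\tau^2k$. By convexity, the bound survives averaging over the flips.

Averaging over $Z$ and using (10),

$$\mathrm{KL}\big(P_\theta^{Z,\Pi}\,\big\|\,P_0^{Z,\Pi}\big)\le\theta^2\tau^2(k+2\bar W)\le C_1\theta^2\tau^2(\bar W+L)\le L/4.\tag{11}$$

Let $T$ be the event that the protocol aborts or reports a positive test. Then $P_0(T)\le3\delta$ and $P_\theta(T)\ge\frac12$. By data processing, the left side of (11) is at least

$$P_\theta(T)\ln\frac1{P_0(T)}-\ln2\ge\frac{L-\ln3}2-\ln2>\frac L4,$$

because $L\ge5$. This contradicts (11). ∎

## B Limitations

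**Parameter range and hashing.** We assume $n\le N$, a fully random hash function, and a signature longer than the degree by a constant factor. We have not optimized the constants, in particular the factor $6000$. Saturated signatures with $n<m$ are not covered.

**One-sided error.** For nonnegative weights, the network of [1] never underestimates, whereas ours can. This cannot be avoided: in the proof of Lemma A.2(3), a decoder that never underestimates has expected error at least $\mathbb EK/2\gtrsim m$. Adding the error bound to the output bias in Theorem 3.4 restores overestimation with probability $1-\delta$ and at most doubles the bound.

**Scope of the lower bounds.** They concern the single-hash signatures of [1], a fixed weight function and worst-case neighborhoods. They do not apply to filters with several hash functions, or to decoders that receive further information about $u$ and $v$. Like the theorem of [1], our results describe what a network can represent and do not address training.
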